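# Verifying Global Optimality at Any Accuracy When a Short Certificate Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** In convex maximization and reverse convex optimization, global optimality is a set inclusion which is tested by solving linearized problems. Suppose that $N$ unknown linear inequalities prove such an inclusion, with margin $\varepsilon$, in the unit ball of $R^n$. We show that $(nN)^{O(n^{8/9}\ln^2 n)}\ln(1/\varepsilon)$ adaptively chosen linearized problems also prove it. For polynomial $N$ this is subexponential in the dimension and linear in the number of digits of accuracy. Only linearized problems are counted, not the computation between them. For deterministic methods, $8/9$ cannot be replaced by a number below $1/2$. The proof rests on a sandwich theorem for the halfspace depth regions of an arbitrary finitely supported measure.

**Key words:** Set inclusion, Linearized problem, Optimality certificate, Halfspace depth.

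## 1. Introduction

In a smooth convex program, one linearized problem shows whether a given point is a global solution. This is no longer so for the problem

$$f(x)\to\max,\qquad x\in D, \tag{P}$$

where $f$ is convex and $D\subset R^n$ is compact. A point $z\in D$ solves (P) iff $D\subset\{f\le f(z)\}$. For $z$ not a minimizer of $f$, Strekalovsky [1] expressed this inclusion as

$$\langle y^*,x-y\rangle\le0\quad\forall x\in D,\qquad\text{whenever } f(y)=f(z),\ y^*\in\partial f(y). \tag{1}$$

Each pair $(y,y^*)$ is tested by the *linearized problem*

$$\langle y^*,x\rangle\to\max,\qquad x\in D. \tag{2}$$

As noted in [1], the difficulty is to decide which of these infinitely many problems to solve.

The worst case is discouraging. Approximating a convex body within $\varepsilon$ takes order $\varepsilon^{-(n-1)/2}$ halfspaces in general [2], and polynomially many oracle calls decide inclusions only up to large factors [3, 4]. A particular instance may be much easier. Call $N$ closed halfspaces a *certificate* for $D\subset C$ if each contains $D$ and their intersection lies in $C$. A certificate is checked by $N$ problems (2). However, it depends on $D$, which we see only through (2). This raises a question.

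*If $N$ linearized problems suffice with hindsight, how many are needed without it?*

Instance-dependent questions of this kind have been studied for Lipschitz optimization [5], and short certificates can be found when both sets are explicit polytopes [6]. Here $D$ is an arbitrary nonempty compact set, and solving (2) returns one maximizer. Put

$$\beta(n)=n^{8/9}\ln^2n .$$

Our main result, Theorem 1, says that if a certificate can be formed from $N$ members of a known family of $m$ halfspaces, then

$$(nN)^{O(\beta(n))}\ln m$$

linearized problems prove the inclusion. No margin or conditioning is assumed. The family may be an arbitrarily fine grid, so the accuracy enters only through the factor $\ln m$.

The method eliminates candidate certificates, as in exact learning [7]. The geometric task is to find, in a matrix of rank $d$ with many negative entries, a large submatrix which is almost entirely negative. Submatrices of one sign and density $2^{-O(d)}$ always exist [8]. Cuttings and containers [9, 10] allow the sign to be prescribed, but their exponent is linear in $d$, and they lead to $(nN)^{O(n)}\ln m$. Gaussian rounding [11], combined with Forster's normalization [12], gives much larger regions of almost constant sign [13]. It prescribes the sign only when the entries of that sign are not too small. Our main work is to remove this restriction with an exponent that is sublinear in $d$.

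This is done in Section 2. Section 3 derives the results on depth and inclusions. Sections 4 and 5 treat the two problems of [1], and examples in Section 4 show the limits of the results. Throughout, $n,d\ge2$, $\mathbb B$ is the closed unit ball, and $K$ is an absolute constant which may change between statements.

## 2. Signs of inner products

Call a pair $(x,y)$ *negative* if $\langle x,y\rangle<0$. A *rectangle* is a product $A\times B$. We write $\nu_A$ for $\nu$ conditioned on $A$.

**PROPOSITION 1.** *Let $\nu,\mu$ be finitely supported probability measures on $R^d$, and let the negative pairs have product measure at least $\alpha>0$. Then there is a rectangle with*

$$\nu(A)\mu(B)\ge(\alpha/d)^{K\beta(d)}$$

*in which the negative pairs have relative measure at least $1-1/(4d)$.*

We use four known results.

- *Forster's theorem* [12]. If $Y\subset R^d$ is finite, $|Y|\ge d$, and any $d$ of its vectors are independent, then an invertible linear map followed by normalization to unit length makes the average of $yy^T$ equal to $\mathrm{Id}/d$.
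- *Grothendieck's inequality* [14]. If $\sum\sigma_{xy}a_xb_y\le1$ for all signs $a_x,b_y$, then $|\sum\sigma_{xy}\langle\varphi_x,\psi_y\rangle|\le2$ for all vectors $\varphi_x,\psi_y$ of length at most 1.
- *Sudakov's inequality* [14]. A finite set $W$ is covered by $\exp(O(\omega_W^2))$ balls of radius $1/2$, where $\omega_W=E\max_{v\in W}\langle g,v\rangle$ and $g$ is standard Gaussian.
- *The container lemma* [10, Theorem 2.6]. For finite $U\subset R^q$ there are $(q/\theta)^{O(q)}$ subsets of $U$ such that the trace of any halfspace on $U$ lies in one of them, with at most $\theta|U|$ extra points.

### 2.1. Reductions

Appending a small common coordinate to all vectors makes zero inner products positive and keeps the other signs. Appending zeros makes $d$ larger than any given absolute constant. These steps only affect $K$. By continuity we may take the weights rational. Put

$$\lambda=1/\beta(d),\quad k=\lceil d^{2/9}/\ln d\rceil,\quad J=2k^2,\quad s=d^{2/3},\quad\gamma=d^{-2},$$

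$$\Lambda=6\lambda^{-1}\ln d,\qquad\delta=e^{-12\Lambda},\qquad\eta=e^{3\lambda s}-1.$$

As $d\to\infty$,

$$\lambda d\ln d=o(\sqrt k),\qquad k^3\ln^2d=o(s),\qquad\eta k\ln d=o(1),\qquad\gamma J=o(\lambda). \tag{3}$$

Let $\pi$ be $\nu\times\mu$ conditioned on the negative pairs. Choose a rectangle maximizing $\pi(A\times B)/(\nu(A)\mu(B))^{1-\lambda}$. The maximum is at least 1, and $\pi\le(\nu\times\mu)/\alpha$. Hence this rectangle has product measure at least $\alpha^{1/\lambda}$. Condition all three measures on it and keep their names. Maximality gives

$$\pi(A\times B)\le(\nu(A)\mu(B))^{1-\lambda}\qquad\forall A,B. \tag{4}$$

Let $E_0$ and $E_\pi$ denote expectation under $\nu\times\mu$ and $\pi$. Put $\chi=1$ on negative pairs and $\chi=1-4d$ on the others. A rectangle with $E_0[1_{A\times B}\chi]>\delta$ proves the proposition. So we assume

$$E_0[1_{A\times B}\,\chi]\le\delta\qquad\forall A,B, \tag{5}$$

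and derive a contradiction.

Split the atoms of $\nu$ and $\mu$ into very many copies of equal weight, sharing $\pi$ evenly. A set of copies corresponds to a $[0,1]$-valued function on the old atoms. Integrating over its level sets shows that (5) persists, and with Jensen's inequality so does (4). Perturb the copies, without changing signs, so that any $d$ on the same side are independent. Apply Forster's theorem to the $y$'s and the inverse transpose map to the $x$'s. Now $\nu,\mu$ are uniform on sets $X,Y$, with $|X|$ as large as we wish, and

$$|y|=1,\qquad E_0\,yy^T=\mathrm{Id}/d. \tag{6}$$

**LEMMA 1.** i) *If $\varphi(x),\psi(y)$ are vectors of length at most 1, then*

$$|E_\pi\langle\varphi,\psi\rangle-E_0\langle\varphi,\psi\rangle|\le8\lambda. \tag{7}$$

ii) *Let $X$ be partitioned into at most $e^s$ sets, and let $F(x,y)\in[0,1]$ depend on $x$ only through its set. Then*

$$E_\pi F\le(1+\eta)E_0F+e^{-s}. \tag{8}$$

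*Proof.* i) The measure $\sigma=\pi-\nu\times\mu$ has total mass zero. By (4), it gives each rectangle mass at most $\max_{0\le t\le1}(t^{1-\lambda}-t)\le\lambda$. For signs $a(x),b(y)$, the set $\{ab=1\}$ consists of two rectangles, so $\int ab\,d\sigma\le4\lambda$. Apply Grothendieck's inequality.

ii) Distinguishing $t\ge e^{-3s}$ from $t<e^{-3s}$ gives $t^{1-\lambda}\le(1+\eta)t+e^{-2s}$. Apply this and (4) to each set of the partition and each level set of $F$. Then sum and integrate. □

The plan is to locate $x$, step by step, modulo the span of a few points from the same cell. Assumption (5) makes each step cheap. The steps produce many directions which $y$ tends to avoid under $\pi$, and this contradicts (7).

### 2.2. A tree of partitions

Write $[t]$ for the truncation of $t$ to $[-2,2]$.

**LEMMA 2.** *A subspace $L$ of dimension at most $k$ can be partitioned into $d^{O(k)}$ parts with the following property. On each part, $p\mapsto[\langle p,y\rangle]$ varies by at most $\gamma$, for all $y$ outside a set of $\mu$-measure at most $\gamma$ depending on the part.*

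*Proof.* Consider the points $(y|_L,t)$ with $y\in Y$ and $t\in\gamma Z\cap[-2,2]$. There are at most $5|Y|/\gamma$ of them, and an extra coordinate makes them distinct. Each $p\in L$ defines the halfspace $\langle p,y\rangle\ge t$. Classify $p$ by the containers of this halfspace and of its complement, with $\theta=\gamma^2/10$. The two containers share at most $\gamma|Y|$ points. If $y$ occurs in none of these points, all comparisons $\langle p,y\rangle\ge t$ are constant on the class. □

Given $A\subset X$ and a subspace $T$ of dimension less than $k$, we define a partition $\mathcal P(A,T)$ of $A$ into *complete*, *stuck* and *discarded* cells. All choices follow a fixed rule.

Discard $A\cap T$. For the other points write

$$x/\mathrm{dist}(x,T)=\tau+u,\qquad\tau\in T,\quad u\perp T,\quad|u|=1.$$

We work in rounds $i=0,\dots,r$, where $r=\lceil2\log_2d\rceil$. A piece in round $i$ has a centre $c$ such that $|u-c|\le2^{-i}$ on it. Initially there is one piece, with $c=0$. On a piece put

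$$p=2^i(\tau+c),\qquad w=2^i(u-c),\qquad\text{so that}\qquad p+w=\frac{2^ix}{\mathrm{dist}(x,T)},\quad|w|\le1. \tag{9}$$

Split the piece according to $p$, using Lemma 2 for $L=T+Rc$. If $i=r$, the resulting parts are complete cells.

If $i<r$, treat each part as follows. While some ball of radius $1/2$ contains $w(x)$ for at least a fraction $e^{-k}$ of the remaining points, remove these points as a piece for round $i+1$. Do this at most $\lceil e^{2k}\rceil$ times. If no such ball exists, the remainder is a stuck cell. If the limit is reached, discard the remainder, which is at most a fraction $\exp(-e^k)$ of the part.

Stuck and complete cells keep the functions $p,w$ of the round which created them. Since $|\langle w,y\rangle|\le1$,

$$\langle x,y\rangle\ \text{ has the sign of }\ [\langle p,y\rangle]+\langle w,y\rangle. \tag{10}$$

Now build a random tree with root $X$. At the root, and at every complete cell $A$ of depth less than $J$, draw $x_1,\dots,x_{k-1}$ independently from $\nu_A$ and let $T$ be their span. The children of $A$ are the nonempty cells of $\mathcal P(A,T)$. For each child $A'$ draw also a representative $x_k$ from $\nu_{A'}$.

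Denote all these draws by $\omega$. For each $\omega$ the leaves partition $X$. By (3), the number of nodes is at most $d^{O(kJr)}\le e^s$.

For a stuck or complete cell $A$ and $x\in A$, put

$$\rho(x,y)=\max_{x'\in A}[\langle p(x'),y\rangle]+\langle w(x),y\rangle.$$

Call $y$ *exceptional for $A$* if $[\langle p,y\rangle]$ varies by more than $\gamma$ on $A$, or if $\nu_A\{\rho(\cdot,y)\le-\lambda\}>\gamma$. Call $(x,y)$ *exceptional* if $y$ is exceptional for some such cell containing $x$.

**LEMMA 3.** *For every $\omega$, the exceptional pairs have $\pi$-measure at most $4\gamma J$.*

*Proof.* 1) Fix $A$, write $\rho=t(y)+\langle w,y\rangle$, and let $q$ be the product measure of $\{x\in A,\ \rho\le-\lambda\}$. For a standard Gaussian $g$ put

$$a(x)=1_A(x)\,e^{\sqrt\Lambda\langle g,w\rangle-\Lambda|w|^2/2},\qquad b(y)=e^{-\sqrt\Lambda\langle g,y\rangle-\Lambda/2-\Lambda t(y)}.$$

Then $E_g[ab]=1_Ae^{-\Lambda\rho}$. By (10), $\rho>0$ on the pairs which are not negative. Hence

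$$E_gE_0[ab\chi]\ge d^6q-4d\,\nu(A).$$

2) By (5) and $\chi\le1$, the integral of $\chi$ over any rectangle $A'\times B'$ is at most $(\delta\nu(A')\mu(B'))^{1/2}$. Markov's inequality gives $\int_0^\infty\nu(a>t)^{1/2}dt\le2\|a\|_4$, and similarly for $b$. Integration over level sets therefore yields

$$E_0[ab\chi]\le4\sqrt\delta\,\|a\|_4\|b\|_4 .$$

Since $E_g\|a\|_4^4\le e^{6\Lambda}$ and $E_g\|b\|_4^4\le e^{14\Lambda}$, Hölder's inequality bounds the Gaussian mean of the right side by $4e^{-\Lambda}$. Thus $q\le\gamma^2\nu(A)+e^{-2s}$.

3) By Lemma 2 and Markov's inequality, the cells of one depth contribute exceptional pairs of product measure at most $\gamma+(\gamma^2+e^{-s})/\gamma\le3\gamma$. Sum over the depths and apply (8). □

**LEMMA 4.** *For every $\omega$, the stuck and discarded cells have total $\nu$-measure at most $1/5$.*

*Proof.* 1) Each $T$ contains fewer than $d$ points of $X$. So the discarded measure is at most $de^s/|X|+Jr\exp(-e^k)\le1/10$.

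2) The stuck cells are disjoint. On each of them put

$$v(x)=w(x)-E_{\nu_A}w,\qquad\ell(x,y)=E_{x'\sim\nu_A}|\langle v(x'),y\rangle|,$$

and put $v=0$, $\ell=0$ elsewhere. Then $|v|\le2$ and $E_0\langle v,y\rangle=0$.

Let $(x,y)$ be negative and not exceptional, with $x$ in a stuck cell $A$. By (10), $\rho(x,y)<\gamma\le\lambda$. Therefore

$$Z(x')=\langle w(x')-w(x),y\rangle+2\lambda$$

is nonnegative outside a set of $\nu_A$-measure $\gamma$. Also $|Z|\le3$ and $EZ=2\lambda-\langle v(x),y\rangle$. It follows that

$$\ell(x,y)=E|Z-EZ|\le2E|Z|\le2EZ+12\gamma\le5\lambda-2\langle v(x),y\rangle.$$

On all pairs, $\ell+2\langle v,y\rangle\le6$. Since $\pi$ is carried by negative pairs, (7) and Lemma 3 give

$$E_\pi\ell\le5\lambda+32\lambda+24\gamma J\le38\lambda.$$

3) Write $\pi(A)=\pi(A\times Y)$. For a stuck cell with $\pi(A)>0$, let $E^A$ be expectation under $\pi$ given $x\in A$, and put $\Delta_A=E^Ayy^T-\mathrm{Id}/d$. Apply (7) with $\psi=yy^T-\mathrm{Id}/d$ and with $\varphi=\Delta_A/\|\Delta_A\|_F$ on $A$, taking $\varphi=0$ where this is undefined. Together with step 2, this gives

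$$\sum_A\pi(A)\big(E^A\ell+\|\Delta_A\|_F\big)\le46\lambda. \tag{11}$$

4) Suppose that the bracket in (11) is at most $1000\lambda$ for some $A$. For at least half of the points $x'\in A$, the fixed vector $v=v(x')$ then satisfies $E^A|\langle v,y\rangle|\le2000\lambda$. Let $W$ be the set of these vectors. We have

$$\langle g,v\rangle=d\,E^A\big[\langle v,y\rangle\langle g,y\rangle\big]-d\langle\Delta_Ag,v\rangle .$$

Use $|\langle g,y\rangle|\le t+(|\langle g,y\rangle|-t)_+$ with $t=\sqrt{2\ln d}$. The last term has Gaussian mean at most $1/d$. By (3),

$$E_g\max_{v\in W}\langle g,v\rangle\le2000\lambda dt+2+2000\lambda d=o(\sqrt k).$$

Sudakov's inequality now provides a ball of radius $1/2$ containing $w(x')$ for a fraction $e^{-o(k)}$ of $A$. This is impossible in a stuck cell.

Hence (11) bounds the $\pi$-measure of the stuck cells by $0.046$. Applying (4) to their complement bounds their $\nu$-measure by $0.046+\lambda\le1/10$. □

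### 2.3. The directions avoided by $y$

Draw $\omega$ and $(x,y)\sim\nu\times\mu$ independently, and let $E$ denote the joint expectation. Follow the cells $X=A_0\supset A_1\supset\cdots$ which contain $x$.

A child is entered with probability proportional to its measure. So, given the earlier cells and samples along the path, the points $x_1,\dots,x_k$ used in step $l$ are independent with law $\nu_{A_{l-1}}$, and $A_l$ is the cell containing $x_k$. We exploit their symmetry, as in the backward analysis of randomized geometric algorithms.

Let $T_i$ be the span of the samples other than $x_i$. Call the step *regular* if, for every $i$, the point $x_i$ lies in a complete cell of $\mathcal P(A_{l-1},T_i)$. The samples then span a subspace $V_l$ of dimension $k$.

By symmetry, the conditional probability of an irregular step is at most $k$ times the probability that $A_l$ is not complete. Lemma 4 thus bounds the expected number of irregular steps by $k/5$. It also shows that all $J$ steps are made with probability at least $4/5$. So with probability at least $1/2$ there are $k^2$ regular steps.

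Define matrices $S_0=0$ and $S_l=S_{l-1}+\Pi_l$ as follows. Suppose step $l$ is regular and $\|S_{l-1}\|_F^2<k^3/2$. Let $H$ be the span of the eigenvectors of $S_{l-1}$ with eigenvalues above $k$, and let $\Pi_l$ be the orthogonal projector onto $V_l\cap H^\perp$. Its rank is at least $k/2$, since $\dim H<k/2$. In all other cases, including steps not made, put $\Pi_l=0$.

The eigenvalues on $H$ do not change, and the others stay at most $k+1$. Each step increases $\|S_l\|_F^2$ by at least $\operatorname{tr}\Pi_l$, and increases $\|S_l\|_F$ by at most $\sqrt k$. Therefore $S=S_J$ satisfies

$$\|S\|\le k+1,\qquad\operatorname{tr}S\le\|S\|_F^2\le k^3,\qquad E\|S\|_F^2\ge k^3/4. \tag{12}$$

Put $\kappa_l=\langle S_ly,y\rangle$ and $\kappa=\kappa_J$. Call step $l$ *fatal* if $A_l$ is complete and

$$|\langle x_k,y\rangle|\ge3d^{-2}\,\mathrm{dist}(x_k,T_k).$$

Let $\mathcal F$ be the event that some step is fatal.

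**LEMMA 5.** *$E[\kappa1_{\mathcal F}]\ge c\,k^2/(d\ln d)$ for an absolute constant $c>0$.*

*Proof.* 1) Put $a_l=|\Pi_ly|$, and let $\xi_l$ be the indicator of $a_l\ge1/d$. In a regular step, the basis of $V_l$ dual to $x_1,\dots,x_k$ has lengths $1/\mathrm{dist}(x_i,T_i)$. Hence

$$a_l\le\sum_{i=1}^k\frac{|\langle x_i,y\rangle|}{\mathrm{dist}(x_i,T_i)}.$$

If $\xi_l=1$, some term is at least $1/(kd)\ge3d^{-2}$. The step would be fatal if that sample came last.

Given $y$ and the past, $\xi_l\kappa_l$ is a symmetric function of the samples. So the conditional expectation of $\kappa_l1_{\{l\text{ fatal}\}}$ is at least $1/k$ times that of $\xi_l\kappa_l$. Decomposing $\mathcal F$ by the first fatal step, and using $\kappa\ge\kappa_l$, we get

$$E[\kappa1_{\mathcal F}]\ge\frac1k\,E\Big[1_{\mathcal F^c}\sum_l\xi_l\kappa_l\Big]. \tag{13}$$

2) Let $l_1<\dots<l_q$ be the steps with $\xi_l=1$. Since $\kappa_l=\sum_{j\le l}a_j^2$, the Cauchy–Schwarz inequality gives

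$$\Big(\sum_ja_{l_j}\Big)^2\le(1+\ln J)\sum_j(q-j+1)a_{l_j}^2\le(1+\ln J)\sum_l\xi_l\kappa_l.$$

As $|Sy|\le\sum_la_l$, it follows that

$$|Sy|^2\le2J^2/d^2+2(1+\ln J)\sum_l\xi_l\kappa_l .$$

Use this on $\mathcal F^c$, and use $|Sy|^2\le(k+1)\kappa$ on $\mathcal F$. The matrix $S$ is independent of $y$, so (6), (12) and (13) give

$$\frac{k^3}{4d}\le E|Sy|^2\le\frac{8k^4}{d^2}+O(k\ln d)\,E[\kappa1_{\mathcal F}].$$

The first term on the right is $o(k^3/d)$. □

*Proof of Proposition 1.* Fix $\omega$. Then $S$ and $\mathcal F$ depend on $x$ only through its leaf.

Suppose step $l$ is fatal and $y$ is not exceptional for $A_l$. By (9) with $2^r\ge d^2$, we have $|\langle p(x_k),y\rangle|\ge2$. If this inner product were negative, then $\rho\le-1+\gamma$ on all of $A_l$, and $y$ would be exceptional. So it is positive, and by (10) no point of $A_l$ forms a negative pair with $y$. Lemma 3 now gives $\pi(\mathcal F)\le4\gamma J$.

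Apply (7) to $S/k^{3/2}$ and $yy^T$, and then (8) to $\kappa1_{\mathcal F^c}/(k+1)$:

$$E_0\kappa-8\lambda k^{3/2}\le E_\pi\kappa\le(1+\eta)E_0[\kappa1_{\mathcal F^c}]+5(k+1)\gamma J.$$

By (6) and (12), $E_0\kappa\le k^3/d$. Hence, by (3),

$$E_0[\kappa1_{\mathcal F}]\le8\lambda k^{3/2}+\frac{\eta k^3}{d}+5(k+1)\gamma J=o\Big(\frac{k^2}{d\ln d}\Big).$$

Averaging over $\omega$ contradicts Lemma 5. Thus (5) is false. □

## 3. Depth and set inclusions

The *depth* of a point with respect to $\mu$ is the least measure of a closed halfspace containing it. The points of depth at least $\alpha$ form a convex set $T_\alpha$.

We recall two facts about a finitely supported probability measure on $R^n$ [15]. It has a *centerpoint*, of depth at least $1/(n+1)$. Its support also contains a *$\theta$-net* of $O(n\theta^{-1}\ln(2/\theta))$ points, which meets every open halfspace of measure at least $\theta$.

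**PROPOSITION 2.** *Let $\mu$ be a finitely supported probability measure on $R^n$, let $0<\alpha\le1$, and put $M=(n/\alpha)^{K\beta(n)}$. There is a set $G$ of at most $M$ points, each of depth at least $1/M$, which meets every open halfspace of measure at least $\alpha$. In particular,*

$$T_\alpha\subset\operatorname{co}G\subset T_{1/M}.$$

*Proof.* Call an open halfspace *heavy* if its measure is at least $\alpha$. Say that a subset $B$ of the support *serves* $H$ if $\mu_B(H)>n/(n+1)$. This depends only on the trace of $H$ on the support, and it implies that $H$ contains every centerpoint of $\mu_B$.

Represent a point $p$ by $(p,1)$ and a halfspace $\{\langle a,\cdot\rangle+b<0\}$ by $(a,b)$. Membership then means a negative pair in dimension $d=n+1$. Let $\theta$ be the lower bound of Proposition 1 in this dimension.

Take any distribution on the finitely many traces of heavy halfspaces. Proposition 1 and Markov's inequality give a set $B$ with $\mu(B)\ge\theta$ which serves a fraction at least $\theta/2$ of them. By the minimax theorem, some random such $B$ serves every heavy halfspace with probability at least $\theta/2$.

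Its centerpoint has $\mu$-depth at least $\theta/(n+1)$. Let $G$ be a $\theta/2$-net for the law of this centerpoint.

Finally, a point outside $\operatorname{co}G$ lies in an open halfspace missing $G$, so its depth is below $\alpha$. □

**THEOREM 1.** *Let a set $C\subset R^n$, a family $\mathcal H$ of $m\ge2$ closed halfspaces and an integer $N\ge1$ be given. There is a deterministic method which solves at most*

$$(nN)^{K\beta(n)}\ln m \tag{14}$$

*linearized problems over a nonempty compact set $D$. It either produces a certificate for $D\subset C$ of size at most $(nN)^{K\beta(n)}$, or establishes that no $N$ members of $\mathcal H$ form a certificate.*

*Proof.* Identify the inequality $\langle a,x\rangle\le b$ with the point $(a,b)\in R^{n+1}$. The inequalities violated by a given $x$ form an open halfspace $W_x$.

Keep the list of all $N$-tuples from $\mathcal H$ whose intersection lies in $C$ and contains every point of $D$ found so far. A certificate is never deleted. If the list is empty, stop.

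Otherwise let $\mu$ be the law of a random entry of a random tuple on the list. Take $G$ and $M$ from Proposition 2 in $R^{n+1}$, with $\alpha=1/N$. For each $(a,b)\in G$, maximize $\langle a,x\rangle$ over $D$. There are two cases.

a) All inequalities of $G$ hold on $D$. A point $x\notin C$ violates an entry of every tuple, so $\mu(W_x)\ge1/N$. It therefore violates an inequality of $G$. Thus $G$ is a certificate.

b) Some maximizer $x\in D$ violates an inequality of $G$. That inequality has depth at least $1/M$, so $\mu(W_x)\ge1/M$. At least a fraction $1/M$ of the tuples is deleted, and we repeat.

The initial list has at most $m^N$ tuples. So there are at most $MN\ln m+1$ rounds, each with at most $M$ linearized problems. □

For example, suppose a certificate of size $N$ has integer coefficients of absolute value at most $2^b$, $b\ge1$. Then $(nN)^{O(\beta(n))}\,b$ linearized problems prove the inclusion exactly. For real data we use a margin.

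**COROLLARY 1.** *Let $D\subset\mathbb B$ and $0<\varepsilon\le1/2$. Suppose that some $N$ halfspaces contain $D+\varepsilon\mathbb B$, and that their common part with $\mathbb B$ lies in $C$. Given $C,N,\varepsilon$, one can prove $D\subset C$ with at most*

$$(nN)^{K\beta(n)}\ln(1/\varepsilon) \tag{15}$$

*linearized problems.*

*Proof.* Let $\mathcal H$ consist of the inequalities $(a',b')$ with $a'$ in an $\varepsilon/3$-dense subset of the unit sphere and $b'\in(\varepsilon/3)Z\cap[-2,2]$. We may arrange that $\ln m=O(n\ln(1/\varepsilon))$.

Let $a$ be the unit outer normal of one of the given halfspaces, and put $b_0=\max_D\langle a,\cdot\rangle$. Choose $a'$ with $|a'-a|\le\varepsilon/3$ and $b'\in[b_0+\varepsilon/3,\,b_0+2\varepsilon/3]$. The inequality $(a',b')$ holds on $D$. On $\mathbb B$ it implies $\langle a,x\rangle\le b_0+\varepsilon$, and hence the given inequality. Apply Theorem 1 to $C\cup(R^n\setminus\mathbb B)$. □

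The outer set may also be unknown. A *separation oracle* for a closed convex $C$ either confirms that a point lies in $C$, or returns an open halfspace containing the point and missing $C$. For a level set of a convex function, one value and one subgradient provide this.

**THEOREM 2.** *Let $D$ be given by linearized problems and $C$ by a separation oracle. Let $N$, a family of $m\ge2$ closed halfspaces and a set of $m$ points be known. Suppose that $D\subset P\subset Q\subset C$, where $P$ is the intersection of $N$ of the halfspaces and $Q$ is the convex hull of $N$ of the points. Then $D\subset C$ can be proved with a total number of oracle calls bounded by (14).*

*Proof.* Keep the list of pairs of tuples which satisfy $P\subset Q$ and agree with all answers so far. Apply Proposition 2 with $\alpha=1/(2N)$ to the law of a random halfspace of a random pair, and to the law of a random point of a random pair. This gives inequalities $G$ and points $G'$. Test the former on $D$ and the latter for membership in $C$. As before, a failed test deletes a fraction $(nN)^{-O(\beta(n))}$ of the list, which initially has at most $m^{2N}$ members.

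Suppose all tests succeed, and let $x$ satisfy the inequalities $G$. Then $x\in P$ for more than half of the list. If $x\notin\operatorname{co}G'$, some open halfspace contains $x$ and misses $G'$. It misses $Q$ for more than half of the list. Some listed pair then has $x\in P\setminus Q$, which is impossible. Hence the inequalities $G$ confine $D$ to $\operatorname{co}G'\subset C$. □

## 4. Convex maximization

We return to (P). Say that vectors $y_1^*,\dots,y_N^*$ *prove $z$ to be $\varepsilon$-optimal* if $f\le f(z)+\varepsilon$ on

$$P=\big\{x\in\mathbb B:\ \langle y_i^*,x\rangle\le\max_D\langle y_i^*,\cdot\rangle,\ \ i=1,\dots,N\big\}.$$

**THEOREM 3.** *Let $f$ be a known convex 1-Lipschitz function on $R^n$, and let $0<\varepsilon\le1/2$. Let $D\subset\mathbb B$ be compact, with $\operatorname{co}D$ containing a ball of radius $\varepsilon$. Suppose that some $N$ vectors prove a given $z\in D$ to be $\varepsilon$-optimal. Then a deterministic method which knows neither these vectors nor $N$ proves $z$ to be $2\varepsilon$-optimal, with a number of linearized problems bounded by (15).*

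*Proof.* Normalize the nonzero $y_i^*$ to unit length, and relax each inequality of $P$ by $\varepsilon^2/2$. Let $v$ be the centre of the ball. If $x\in\mathbb B$ satisfies the relaxed inequalities, then

$$x'=(1-\varepsilon/2)x+(\varepsilon/2)v$$

lies in $P$, and $|x-x'|\le\varepsilon$. Thus $f(x)\le f(z)+2\varepsilon$.

Apply Corollary 1 with margin $\varepsilon^2/2$ and $C=\{f\le f(z)+2\varepsilon\}$. Try the values $1,2,4,\dots$ for $N$. The costs form a geometric series. □

*Remarks.* 1) Suppose $\{f\le f(z)\}$ is compact and $z$ is not a minimizer of $f$. Then every nonzero vector is a positive multiple of a subgradient at a point of the level surface; compare [1, Proposition 1]. So the method solves linearized problems of exactly the kind that occur in (1).

2) Every answer is a feasible point. An answer with a larger value of $f$ can replace $z$, in keeping with the Algorithmic Property of [1].

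3) If the hypothesis holds at an unknown global solution and $N$ is known, the optimal value can be computed. The test for $D\subset\{f\le t\}$ succeeds when $t\ge\max_Df+2\varepsilon$ and fails when $t<\max_Df$. Bisection therefore finds the value within $3\varepsilon$ in $O(\ln(1/\varepsilon))$ runs.

**EXAMPLE 1.** The exponent $8/9$ in Corollary 1 cannot be replaced by a number below $1/2$ for deterministic methods.

Let $C=\frac12\mathbb B$ and $t=\frac12n^{-1/4}$. Answer each query, normalized to a unit vector $a$, by the point $ta$. Suppose that fewer than $e^{\sqrt n/8}/(2n)$ queries have been made, and let $D$ be the set of answers.

For a random unit vector $u$, the probability of $\langle u,a\rangle\ge t$ is at most $e^{-nt^2/2}=e^{-\sqrt n/8}$ [16]. So there is an orthonormal basis $u_1,\dots,u_n$ with $|\langle u_i,a\rangle|<t$ for all $i$ and all queries $a$.

The cube $\{|\langle u_i,x\rangle|\le2t^2\ \forall i\}$ lies in $C$ and contains $D+t^2\mathbb B$. Thus $D$ has a certificate with $N=2n$ and margin $1/(4\sqrt n)$. But $D\cup\{u_1\}$ gives the same answers and is not contained in $C$. The method cannot yet have proved the inclusion.

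**EXAMPLE 2.** A short certificate does not make the maximizer easy to find. Let $f(x)=|x|^2$,

$$D_0=\{x\in[-1,1]^n:\ \|x\|_1\le n-1\},$$

and $D=\operatorname{co}(D_0\cup\{v\})$ for an unknown $v\in\{-1,1\}^n$. The unique maximizer is $v$, and the $2n$ facets of the cube prove its optimality.

Now $\max_{D_0}\langle a,\cdot\rangle=\|a\|_1-\min_i|a_i|$. So the answer may be taken in $D_0$ unless the sign vector of $a$ is $v$. A deterministic search needs $2^n-1$ linearized problems in the worst case.

## 5. Minimization outside a convex set

Consider the reverse convex problem

$$f(x)\to\min,\qquad g(x)\ge0, \tag{PR}$$

with $f,g$ convex on $R^n$. As in [1], its linearized problems are posed over a level set of $f$.

**THEOREM 4.** *Let $f$ be 1-Lipschitz, $g$ known, $z$ feasible and $0<\varepsilon\le1/2$. Let $D=\{f\le f(z)-2\varepsilon\}$ be a nonempty subset of $\mathbb B$. Suppose that a polyhedron given by $N$ inequalities contains $\{f\le f(z)-\varepsilon\}$ and has no feasible point in $\mathbb B$. Then one can prove that every feasible $x$ satisfies $f(x)>f(z)-2\varepsilon$, with a number of linearized problems over $D$ bounded by (15).*

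*Proof.* The conclusion is the inclusion $D\subset\{g<0\}$. The polyhedron contains $D+\varepsilon\mathbb B$. Apply Corollary 1, doubling $N$ as in Theorem 3. □

## 6. Conclusion

Counting oracle calls only, we have obtained:

- a sandwich theorem for the depth regions of finitely supported measures, with exponent $O(n^{8/9}\ln^2n)$ and no assumption on conditioning;
- a method which proves an inclusion with $(nN)^{O(n^{8/9}\ln^2n)}\ln m$ linearized problems whenever $N$ of $m$ known halfspaces certify it;
- corresponding bounds, logarithmic in the accuracy, for verifying a solution of a Lipschitz convex maximization or reverse convex problem that has a certificate of size $N$.

We have not determined the best power of $n$ in the exponent. For deterministic methods it lies between $1/2$ and $8/9$.
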